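# Calibration on Subsequences: Where the Logarithm Stops

Claude

*Autonomous unpublished manuscript*

**Abstract—** An online forecaster is to be unbiased on $d$ overlapping subsequences. We measure its failure by the square loss that the best linear correction in the subsequence indicators saves in hindsight. Foster and Kakade's calibrated regression holds this saving to $O(d\ln T)$, plus the squared norm of the correction. We find its minimax value, with the leading constant, as $d\to\infty$ with $T$ superpolynomial in $d$. The value is $(\frac14+o(1))\,d\ln\min\{T,2^d\}$, so the logarithm is needed up to time $2^d$ and no further. If the forecaster must also keep the logarithmic regret of online regression, and $\ln\ln T=o(d)$, the value is $(\frac14+o(1))\,d\ln\min\{T,4^d\}$. In this range, accuracy therefore costs a factor of two once $T\ge4^d$. The lower bounds hold for randomized forecasters and an oblivious adversary. The matching forecasters are deterministic, but we do not claim that they are efficient.

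## I. Introduction

At each time $t=1,\dots,T$, a forecaster sees $x_t\in\{0,1\}^d$, predicts $\hat y_t\in[0,1]$, and then sees $y_t\in[0,1]$. The input records which of $d\ge2$ subsequences contain round $t$. Write

$$S=\sum_t x_t(y_t-\hat y_t),\qquad V=\sum_t x_tx_t^\top .$$

The normal equations of least squares say that $S=0$. To see how much their failure matters, suppose we correct the forecasts afterwards by $\beta\cdot x_t$. The loss we save is

$$G(\beta)=\sum_t(\hat y_t-y_t)^2-\sum_t(\hat y_t+\beta\cdot x_t-y_t)^2=2\beta\cdot S-\beta^\top V\beta .$$

The largest saving is $Q=\max_\beta G(\beta)=S^\top V^+S$. Equivalently, $Q$ is the smallest number such that

$$\Big|\sum_t(\beta\cdot x_t)(\hat y_t-y_t)\Big|\le\sqrt{Q\sum_t(\beta\cdot x_t)^2}\quad\text{for all }\beta. \tag{1}$$

[Foster and Kakade(2006)] add the forecast itself to the regressors of an online ridge regression. Their Corollary 3.2 then gives $G(\beta)\le\|\beta\|^2+O(d\ln T)$, and their bounds on the calibration error are deduced from this inequality. The same corollary bounds the usual regret

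$$\mathrm{Reg}(\theta)=\sum_t(\hat y_t-y_t)^2-\sum_t(\theta\cdot x_t-y_t)^2 .$$

For regret, the order $d\ln T$ is known to be necessary [Vovk(2001)]. Is it also necessary for $Q$?

It cannot be necessary forever. As Foster and Kakade point out, one may treat each of the $2^d$ inputs separately. Predict $1/2$ on the first occurrence of an input, and afterwards predict the outcome of its previous occurrence. The errors telescope, and $Q\le2^d/4$ for every $T$. This leaves a wide gap between $d\ln T$ and $2^d$.

We close this gap when $d\to\infty$ and $\ln T/\ln d\to\infty$. The minimax value of $Q$ is then

$$\big(\tfrac14+o(1)\big)\,d\,\min\{\ln T,\ d\ln2\}. \tag{2}$$

In particular, one forecaster achieves (1) at all times with $Q=O(d^2)$, and the order $d^2$ is optimal. That forecaster may predict badly. If we insist on the regret of online regression, and also $\ln\ln T=o(d)$, the minimax value becomes

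$$\big(\tfrac14+o(1)\big)\,d\,\min\{\ln T,\ 2d\ln2\}. \tag{3}$$

The two thresholds have a simple explanation. Our adversary builds a correction $\beta$ out of coin flips. At time $t$, the conditional mean of $\beta$ is within about $t^{-1/2}$ of its final value, and it moves by about $1/t$ per round. The adversary must present inputs nearly orthogonal to this mean, or else the forecaster can cancel the saving. Against an accurate forecaster, orthogonality to within $t^{-1/2}$ is enough. Against one who is willing to distort its forecasts, it must hold to within $1/t$. The cube offers a precision of about $2^{-d}$.

The closest earlier bounds concern self-normalized martingales. When $\hat y_t$ is the true conditional mean, the method of mixtures bounds a regularized $Q$ by a log determinant [de la Peña et al.(2004)], [Abbasi-Yadkori et al.(2011)]. [Lattimore(2023)] shows, in continuous time, that such bounds cannot be improved for general real-valued adaptive covariates. Here the inputs are binary, and the forecaster is free to cancel the noise. We know of no earlier bound on $Q$ in this setting that is both independent of $T$ and polynomial in $d$, nor of a matching lower bound.

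[Vovk(2005)] proves tight bounds on unnormalized errors such as $\|S\|$. The previous-outcome forecaster appears there, as does the observation that contrived forecasts can be better calibrated than true probabilities. Playing orthogonally to the current state goes back to the balancing games of [Spencer(1977)], and [Bárány(1979)] studies those games with finitely many vectors. If (1) is wanted only for the coordinate vectors, a logarithmic dependence on $d$ is possible [Noarov et al.(2023)]; our lower bound uses all linear combinations. The recent lower bounds of [Collina et al.(2026)] and [Ji and Gu(2026)] concern errors conditioned on the forecast, which is a different requirement.

Section II recalls two tools. Section III proves the lower bound, and Section IV gives the matching forecasters. Section V compares them with the true probabilities. All constants in $O(\cdot)$ are absolute.

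## II. Regression and Betting

We use the following guarantee for the forward variant of ridge regression.

**Theorem 2.1** ([Vovk(2001)], [Azoury and Warmuth(2001)]): There is an online algorithm whose predictions $q_t$ satisfy, for all $x_t\in\{0,1\}^d$, $y_t\in[0,1]$ and $\theta$,

$$\sum_t(q_t-y_t)^2\le\sum_t(\theta\cdot x_t-y_t)^2+\|\theta\|^2+d\ln(T+1).$$

The second tool is defensive forecasting, in the supermartingale form of [Chernov et al.(2010)]. A *bettor* sees the past and $x_t$, and names a correction $g_t$, which may depend continuously on $\hat y_t$. Its wealth starts at 1 and is multiplied in round $t$ by

$$\exp\{4g_t(y_t-\hat y_t)-2g_t^2\}. \tag{4}$$

Thus its wealth is $e^{2\times\text{(loss saved)}}$. Fix a measure of mass at most 1 on bettors, and let $M_t$ be the integral of their wealth.

**Lemma 2.2:** A deterministic forecaster can ensure $M_t\le1$ for all $t$. Also, if the data are random and $\hat y_t$ is the conditional mean of $y_t$, then $\mathbb E M_T\le1$.

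*Proof:* By Hoeffding's lemma, (4) has mean at most 1 when $y_t$ has mean $\hat y_t$. This gives the second claim.

For the first, let $\Phi(p,y)$ be the value of $M_t-M_{t-1}$ when $\hat y_t=p$ and $y_t=y$. It is convex in $y$. It is continuous in $p$, since (4) is at most $e^2$. Moreover $(1-p)\Phi(p,0)+p\Phi(p,1)\le0$.

If $\Phi(0,1)\le\Phi(0,0)$, predict 0. Otherwise, if $\Phi(1,0)\le\Phi(1,1)$, predict 1. Otherwise there is a $p$ with $\Phi(p,0)=\Phi(p,1)$, and we predict it. In each case $\Phi\le0$ at $y=0$ and $y=1$, and hence for all $y$. ∎

## III. The Lower Bound

Let $\theta^\circ=(1/2,0,\dots,0)$. Our only measure of accuracy will be the regret against this one comparator. A forecaster with the guarantee of Theorem 2.1, or that of calibrated regression, has $\mathrm{Reg}(\theta^\circ)=O(d\ln T)$.

**Theorem 3.1:** There are a constant $C$ and a sequence $\epsilon_d\to0$ with the following property. For all $d$, $T$ and $R\in[1,\infty]$, there is a distribution over sequences, with binary outcomes, under which every (possibly randomized) forecaster with $\mathbb E\,\mathrm{Reg}(\theta^\circ)\le R$ satisfies

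$$\mathbb E\max_\beta\{G(\beta)-\|\beta\|^2\}\ \ge\ \big(\tfrac14-\epsilon_d\big)\,d\,\ln\min\big\{T,\ \max(2^d,\,4^d/R)\big\}-Cd\ln d .$$

The left side is at most $\mathbb EQ$. Taking $R=\infty$ gives the lower bound in (2), and any $R=2^{o(d)}$ gives the lower bound in (3). The left side is also nonnegative, so we may assume that $d$ is large.

### A. Sign Vectors Near a Random Hyperplane

We need many sign vectors that are almost orthogonal to a Gaussian vector and are otherwise spread evenly. The proof is a second moment calculation of the kind used for number partitioning [Karmarkar et al.(1986)].

Let $w\sim N(0,aI_n)$ with $1\le na\le2$. Choose $h$ so that $\Pr(|N(0,1)|\le h)=n^22^{-n}$, and put

$$\mathcal L=\{\sigma\in\{\pm1\}^n:\ |w\cdot\sigma|\le h\sqrt{na}\}.$$

Let $X(w)$ be the $n^2\times n$ matrix whose rows are the first $n^2$ members of $\mathcal L$ in a fixed order, padded with zero rows if necessary. Write $\|X\|_*$ for the sum of its singular values.

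**Lemma 3.2:** For large $n$, every row $\sigma$ of $X(w)$ satisfies $|w\cdot\sigma|\le\tau:=2n^22^{-n}$. Moreover, $\mathbb E\|X(w)\|_*\ge(1-o(1))n^2$, uniformly in $a$.

*Proof:* The first claim holds because $h\sim\sqrt{\pi/2}\,n^22^{-n}$.

For $\sigma'\ne\pm\sigma$, put $\rho=\sigma\cdot\sigma'/n$. Bounding the bivariate normal density by its maximum gives

$$\Pr(\sigma,\sigma'\in\mathcal L)\le(1+o(1))\frac{(n^22^{-n})^2}{\sqrt{1-\rho^2}} .$$

For all such pairs, $(1-\rho^2)^{-1/2}\le\sqrt n$. For a uniformly random pair, $\mathbb E\rho^2=1/n$, and $|\rho|\le n^{-1/3}$ except with probability $2e^{-n^{1/3}/2}$. We have $\mathbb E|\mathcal L|=n^2$. Counting the pairs $\sigma'=\pm\sigma$ separately, we obtain

$$\mathbb E|\mathcal L|^2\le(1+o(1))n^4+2n^2,\qquad \mathbb E\sum_{\sigma,\sigma'\in\mathcal L}(\sigma\cdot\sigma')^2\le(1+o(1))n^5+2n^4 .$$

Let $\nu_i$ be the singular values of $X(w)$. By the first inequality, $|\mathcal L|$ has variance $o(n^4)$, so

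$$\mathbb E\sum_i\nu_i^2=n\,\mathbb E\min\{|\mathcal L|,n^2\}=(1-o(1))n^3 .$$

By the second, $\mathbb E\sum_i\nu_i^4\le(1+o(1))n^5$. Hölder's inequality now gives

$$\mathbb E\sum_i\nu_i\ge\frac{(\mathbb E\sum_i\nu_i^2)^{3/2}}{(\mathbb E\sum_i\nu_i^4)^{1/2}}=(1-o(1))n^2.\qquad∎$$

### B. The Construction

There are two difficulties. First, the inputs depend on the current mean of the correction, yet that mean must stay Gaussian for Lemma 3.2 to apply. We arrange this by working in batches. Second, the mean drifts within a batch. We cancel the drift with $O(\ln d)$ tuning bits, which are reused at every scale.

*Coordinates.* Put $m=\lceil4\log_2d\rceil+1$, $K=2^{m-1}$ and $n=d-m-1$. An input whose first coordinate is 1 encodes a pair $(\sigma,k)$. Its next $n$ bits give $\sigma\in\{\pm1\}^n$. Its last $m$ bits are the binary expansion of $k+K$, where $-K\le k<K$. Every function $w\cdot\sigma+\lambda k$ is a linear function of such an input.

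*Batches.* With $\tau$ as in Lemma 3.2, let

$$T'=\min\{T,\ \max(\lfloor1/\tau\rfloor,\lfloor1/(R\tau^2)\rfloor)\}.$$

Since $1/\tau=2^d/d^{O(1)}$, the logarithm in Theorem 3.1 equals $\ln T'+O(\ln d)$. We may therefore assume $T'\ge d^9$. There are $N=\lfloor T'/J\rfloor$ batches of $J=n^3$ rounds each. For $0\le b\le N$, set

$$t_b=d^9+bJ,\qquad s_b=\frac{\sqrt J}{2t_b},\qquad\lambda_b=\frac1{t_b}.$$

Comparison with an integral gives

$$\sum_{b'\ge b}s_{b'}^2\le\frac{1+J/t_b}{4t_b}=\frac{1+o(1)}{4t_b}. \tag{5}$$

*The main weights.* Draw $w_0\sim N(0,I_n/n)$. In batch $b=0,\dots,N-1$, do the following.

1. Let $X=X(w_b)$. Take a polar decomposition $X=UH$, where $H=(X^\top X)^{1/2}$ and $U$ has $n$ orthonormal columns.
2. Assign $n$ consecutive rounds to each row of $X$, and let $\sigma_t$ be the row assigned to round $t$. Draw an independent fair sign $\varepsilon_t$ for each round.
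3. Let $Z_i$ be $n^{-1/2}$ times the sum of the signs of row $i$. Independently for each row, draw $\gamma_i$ given $Z_i$ so that $\gamma_i\sim N(0,1)$ and $\mathbb E\,Z_i\gamma_i=\kappa_n$, where $\kappa_n\to1$. The quantile coupling does this, by the central limit theorem and equality of second moments.
4. Put $\xi_b=U^\top\gamma$ and $w_{b+1}=w_b+s_b\xi_b$.

Given everything before batch $b$, the vector $\xi_b$ is exactly $N(0,I_n)$. Hence $w_b\sim N(0,a_bI_n)$, and $1\le na_b\le2$ by (5). So Lemma 3.2 applies in every batch.

*The tuning bits.* For $t$ in batch $b$, let $\mathcal F_t$ contain $w_0$, all the variables of earlier batches, and the signs of batch $b$ before time $t$. Define the drift

$$\zeta_t=s_b\,\mathbb E[\xi_b\cdot\sigma_t\mid\mathcal F_t].$$

Choose the integer $k_t$, with $|k_t|\le K-1$, that minimizes the absolute value of $e_t=\zeta_t+\lambda_bk_t$. Then $|e_t|\le|\zeta_t|$ and $|e_t|\le\lambda_b/2+\zeta_t^2/(\lambda_b(K-1))$. Since $\mathbb E\zeta_t^2\le ns_b^2=n^4/(4t_b^2)$ and $K-1\ge n^4$,

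$$\mathbb E|e_t|\le1/t_b,\qquad\mathbb Ee_t^2\le1/t_b. \tag{6}$$

*The tuning weight.* We want a single random weight $\Lambda$ whose conditional mean in batch $b$ is $\lambda_b$. These means decrease, so we balance them with a rare upward jump that ends the game. Independently of everything above, draw nested events $A_0\supseteq\dots\supseteq A_{N-1}$ with

$$\Pr(A_b)=\frac{K^{-2}-\lambda_0}{K^{-2}-\lambda_b}\ge1-K^2\lambda_0=1-o(1).$$

Set $\Lambda=\lambda_{N-1}$ on $A_{N-1}$, and $\Lambda=K^{-2}$ otherwise. Direct calculation gives the first relation below, and $0<\Lambda\le K^{-2}$ gives the second:

$$\mathbb E[\Lambda\mid A_b]=\lambda_b,\qquad\mathbb E[\Lambda^2\mid A_b]\le K^{-2}\lambda_b. \tag{7}$$

*The sequence.* A round $t$ in batch $b$ is *active* if $A_b$ holds and $\sigma_t\ne0$. On an active round, $x_t$ encodes $(\sigma_t,k_t)$ and $y_t=(1+\varepsilon_t)/2$. On all other rounds, $x_t=0$ and $y_t=0$. Nothing here depends on the forecasts.

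### C. The Expected Saving

*Proof of Theorem 3.1:* Let $\beta$ represent the function $w_N\cdot\sigma+\Lambda k$. Its coordinates are $-\sum_iw_{N,i}-\Lambda K$, the entries of $2w_N$, and the numbers $\Lambda2^j$ for $0\le j<m$. Thus $\mathbb E\|\beta\|^2=O(1)$.

Inactive rounds contribute nothing to $G(\beta)$. With $g_t=w_N\cdot\sigma_t+\Lambda k_t$, an active round contributes

$$g_t\varepsilon_t-2g_t(\hat y_t-\tfrac12)-g_t^2. \tag{8}$$

Consider the first term. The only part of $g_t$ correlated with $\varepsilon_t$ is $s_b\,\xi_b\cdot\sigma_t$. Its expected total over batch $b$ is

$$\Pr(A_b)\,s_b\sqrt n\;\mathbb E[Z^\top XU^\top\gamma]=\Pr(A_b)\,s_b\sqrt n\,\kappa_n\,\mathbb E\operatorname{tr}H\ \ge\ (1-o(1))\frac{nJ}{2t_b}, \tag{9}$$

by Lemma 3.2.

For the other terms, enlarge $\mathcal F_t$ by the forecaster's random seed and the events $A_0,\dots,A_b$. This determines $\hat y_t$ and whether round $t$ is active. On an active round, (7) shows that the conditional mean of $g_t$ is

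$$\mu_t=w_b\cdot\sigma_t+e_t,\qquad\text{where }|w_b\cdot\sigma_t|\le\tau .$$

The variables $w_N$ and $\Lambda$ are conditionally independent. By (5) and (7), the expected conditional variance of $g_t$ is at most

$$n\sum_{b'\ge b}s_{b'}^2+K^2\cdot K^{-2}\lambda_b=(1+o(1))\frac n{4t_b}. \tag{10}$$

In expectation, the last two terms of (8) cost at most (10) plus the expectation of

$$2|\mu_t|\,|\hat y_t-\tfrac12|+\mu_t^2\ \le\ |e_t|+2e_t^2+2\tau^2+2\tau|\hat y_t-\tfrac12| .$$

By (6), the terms involving $e_t$ cost at most $3/t_b=o(n/t_b)$. Summing over all rounds and using (9),

$$\mathbb EG(\beta)\ \ge\ \big(\tfrac14-o(1)\big)\,n\sum_{b<N}\frac J{t_b}\ -\ 2T'\tau^2\ -\ 2\tau\,\mathbb E\sum_{t\text{ active}}|\hat y_t-\tfrac12| . \tag{11}$$

It remains to bound the last sum. On active rounds, $\theta^\circ\cdot x_t=1/2$ and $y_t$ is a fair coin. On inactive rounds, $\theta^\circ$ has no loss. Hence

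$$\mathbb E\sum_{t\text{ active}}(\hat y_t-\tfrac12)^2\le\mathbb E\,\mathrm{Reg}(\theta^\circ)\le R .$$

So the last expectation in (11) is at most $\min\{T'/2,\sqrt{T'R}\}$. By the choice of $T'$, each of the two subtracted terms is at most 2.

Finally, $\sum_{b<N}J/t_b\ge\ln(t_N/t_0)\ge\ln T'-9\ln d$, and $n=(1-o(1))d$. All the $o(1)$ terms depend on $d$ alone. ∎

## IV. Matching Forecasters

We may assume $V\ne0$. Let $r$ be its rank. Determinants and inverses are taken on the range of $V$. For each nonzero input $x$ that has occurred, let $n_x$ be its count, and define its *leverage*

$$\ell_x=x^\top V^+x=\max\{(\beta\cdot x)^2:\ \beta^\top V\beta\le1\}.$$

We have

$$xx^\top\preceq\ell_xV,\qquad n_x\ell_x\le1,\qquad\ell_x\ge1/(dT).$$

The formula as a maximum also shows that $\ell_x$ never increases as rounds are added.

A *basis* $B$ is a set of $r$ linearly independent inputs that have occurred. Its Gram determinant $D_B$ is a positive integer, and Hadamard's inequality gives $D_B\le d^d$. Put

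$$a_B=\frac{D_B}{\det V\,\prod_{x\in B}\ell_x}.$$

Hadamard's inequality for the vectors $V^{-1/2}x$ gives $a_B\le1$. The Cauchy–Binet formula gives

$$\sum_Ba_B\prod_{x\in B}n_x\ell_x=1. \tag{12}$$

### A. Three Kinds of Bettors

Given independent vectors $u_i$ and weights $\omega_i>0$, the associated *Gaussian bettor* uses the correction $\beta\cdot x_t$. Here $\beta$ lies in the span of the $u_i$, and the values $\beta\cdot u_i$ are independent $N(0,d^2/(4\omega_i))$. We average its wealth over $\beta$.

We give mass $1/3$ to each of the following.

1. The Gaussian bettor with unit weights, whose $u_i$ are the inputs that raise the rank, in order of arrival. Its correction at $x_t$ involves only those $u_i$ that have already arrived.
2. A mixture of Gaussian bettors, one for each nonempty independent set $B\subseteq\{0,1\}^d$ and each choice of weights $\omega_x=2^{j_x}$ with integers $j_x\ge0$. This bettor has share $d^{-1}\prod_{x\in B}2^{-d}/((j_x+1)(j_x+2))$. The shares sum to at most 1.
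3. The bettor with correction $q_t-\hat y_t$, where $q_t$ comes from Theorem 2.1.

The *mixture forecaster* is the one that Lemma 2.2 provides for these bettors. Write $Q'=Q/(1+1/d)$.

**Lemma 4.1:** For any sequence and any forecasts,

$$2Q'\le\ln M_T+\tfrac12\ln\det V+O(d\ln d), \tag{13}$$

$$2Q'\le\ln M_T+d^2\ln2-\ln\sum_B\sqrt{a_B}+O(d\ln d+d\ln\ln(T+2)). \tag{14}$$

*Proof:* Consider a Gaussian bettor whose vectors form a basis, and suppose that $W=\sum_i\omega_iu_iu_i^\top\preceq dV$. Completing the square shows that its wealth is

$$\mathbb E_\beta\, e^{2G(\beta)}=\Big(\frac{\det(W/d^2)}{\det(V+W/d^2)}\Big)^{1/2}e^{2S^\top(V+W/d^2)^{-1}S}\ \ge\ (2d^2)^{-d/2}\Big(\frac{\det W}{\det V}\Big)^{1/2}e^{2Q'} .$$

The first bettor has $W\preceq V$ and $\det W\ge1$. This proves (13).

For each basis $B$, the second family contains the bettor with $j_x=\lfloor\log_2(1/\ell_x)\rfloor$. For this bettor,

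$$W\preceq\sum_{x\in B}\frac{xx^\top}{\ell_x}\preceq dV,\qquad\frac{\det W}{\det V}\ge2^{-d}a_B .$$

Its share is at least $d^{-1}2^{-d^2}(\log_2(dT)+2)^{-2d}$. Adding the wealth of these bettors over all $B$ proves (14). ∎

### B. Keeping the Regret

**Theorem 4.2:** For every sequence, every $T$ and every $\theta$, the mixture forecaster satisfies

$$\mathrm{Reg}(\theta)\le\|\theta\|^2+d\ln(T+1)+1,$$

$$Q\le\tfrac d4\ln\min\{T,4^d\}+O(d\ln d+d\ln\ln(T+2)).$$

*Proof:* Since $M_T\le1$, the third bettor saves at most $\frac12\ln3$. The regret bound now follows from Theorem 2.1.

If $T\le4^d$, use (13) and $\det V\le(dT)^d$. Otherwise use (14). Since $a_B\le1$ and $n_x\ell_x\le1$, equation (12) gives $\sum_B\sqrt{a_B}\ge1$. In both cases the factor $1+1/d$ is absorbed by the error term. ∎

Together with Theorem 3.1, this proves (3).

### C. Removing the Horizon

Inequality (13) is good when $\det V$ is small. Inequality (14) is good when many different bases describe the data. It is weak when a few inputs are repeated very often, but on those inputs the errors can be made to telescope. Algorithm 1 removes them at the right moment.

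> **Algorithm 1: Forecasting with Retirement**
>
> Initially no input is retired. On input $x$:
>
> 1. If $x=0$, predict 0.
> 2. If $x$ is retired, predict $1/2$ on its first occurrence after retirement. After that, predict the outcome of its previous occurrence.
> 3. Otherwise call the round *fresh*, and predict with the mixture forecaster, run on fresh rounds only. Then compute $n_x$ and $\ell_x$ from the fresh rounds, including this one. If $n_x\sqrt{\ell_x}>d^2$, retire $x$ permanently.

**Theorem 4.3:** For every sequence and every $T$, Algorithm 1 satisfies

$$Q\le\tfrac d4\ln\min\{T,2^d\}+O(d\ln d).$$

*Proof:* In this proof, $V$, $n_x$, $\ell_x$ and $a_B$ refer to the fresh rounds. Let $T_f$ be the number of these rounds, and let $Q_f$ be their largest saving.

We first bound $Q_f$. Leverages never increase, and one more occurrence of $x$ raises $n_x\sqrt{\ell_x}$ by at most 1. The retirement rule therefore ensures that, at all times,

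$$n_x\sqrt{\ell_x}\le d^2+1\le2d^2. \tag{15}$$

Since $\ell_x\ge1/(dT_f)$, summing over $x$ gives $T_f\le2^d\cdot2d^2\sqrt{dT_f}$. Thus $T_f\le4d^54^d$. It follows that the error term in (14) is $O(d\ln d)$, and that $\ln\det V=O(d^2)$.

By (15) and the definition of $a_B$, every basis satisfies

$$a_B\prod_{x\in B}n_x\ell_x\ \le\ (2d^2)^d\,a_B\prod_{x\in B}\sqrt{\ell_x}\ =\ (2d^2)^d\sqrt{\frac{a_BD_B}{\det V}} .$$

Summing over $B$, and using (12) and $D_B\le d^d$, we get

$$\ln\sum_B\sqrt{a_B}\ \ge\ \tfrac12\ln\det V-O(d\ln d).$$

Substitute this into (14) and add (13). The determinants cancel, leaving

$$\frac{4Q_f}{1+1/d}\le d^2\ln2+O(d\ln d).$$

When $T\le2^d$, we use (13) alone, with $\det V\le(dT)^d$. So $Q_f$ obeys the claimed bound.

It remains to account for the retired rounds. Let $\ell^{(t)}$ be the leverage of $x_t$ just after fresh round $t$. A round that preserves the rank multiplies $\det V$ by $1/(1-\ell^{(t)})\ge e^{\ell^{(t)}}$. A round that raises the rank has $\ell^{(t)}=1$, and it multiplies $\det V$ by the squared distance from $x_t$ to the previous span. These squared distances multiply to a Gram determinant, which is at least 1. Hence

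$$\sum_{t\text{ fresh}}\ell^{(t)}\le d+\ln\det V=O(d^2).$$

Let $\bar\ell_x$ be the leverage of $x$ at its retirement. The rule gives $\sqrt{\bar\ell_x}\le n_x\bar\ell_x/d^2$. Each of the $n_x$ fresh occurrences of $x$ had $\ell^{(t)}\ge\bar\ell_x$. Therefore

$$\sum_{x\text{ retired}}\sqrt{\ell_x}\ \le\ \sum_{x\text{ retired}}\sqrt{\bar\ell_x}\ \le\ d^{-2}\sum_{t\text{ fresh}}\ell^{(t)}=O(1).$$

After retirement, the errors on input $x$ telescope to a number in $[-\frac12,\frac12]$. So the retired rounds add to $S$ a vector whose $V^+$-norm is $O(1)$. They can only increase the matrix $\sum_tx_tx_t^\top$, and they do not change its range. We conclude that $\sqrt Q\le\sqrt{Q_f}+O(1)$, and so $Q\le Q_f+O(d)$. ∎

Together with Theorem 3.1, this proves (2). Algorithm 1 can have linear regret, and some sacrifice of this kind is necessary. By Theorem 3.1, any forecaster that attains (2) at a horizon $T\ge4^d$ has worst-case expected regret at least $2^{(1-o(1))d}$.

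## V. What About the True Probabilities?

Suppose the data are i.i.d. and $\hat y_t=\mathbb E[y_t\mid x_t]$. Given the inputs, the errors are independent and centered, with variance at most $1/4$. Since $Q$ is the squared length of their projection onto at most $d$ dimensions, $\mathbb EQ\le d/4$. When the inputs may depend on past outcomes, the answer is quite different.

**Corollary 5.1:** Let $d\to\infty$ with $\ln T/\ln d\to\infty$ and $\ln\ln T=o(d)$. Let $\hat y_t$ be the conditional mean of $y_t$ given $x_t$ and the past. Then the supremum of $\mathbb EQ$ over all distributions on sequences is $(\frac14+o(1))\,d\ln\min\{T,4^d\}$.

*Proof:* Lemma 2.2 and Jensen's inequality give $\mathbb E\ln M_T\le0$. So the bound on $Q$ in Theorem 4.2 holds in expectation. In the construction of Section III, the conditional mean equals $\theta^\circ\cdot x_t$ and has no regret against $\theta^\circ$. Apply Theorem 3.1 with $R=1$. ∎

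So in this range, and to leading order in the worst case, a forecaster with logarithmic regret can be as well calibrated as the true probabilities, but no better. A forecaster that gives up accuracy does better only after time $2^d$, and by at most a factor of two.

Three cases remain open. We have not found the leading constant for polynomial horizons. We have no upper bound matching Theorem 3.1 for intermediate budgets $R=2^{cd}$ with $0<c<1$. We also do not know whether the term $d\ln\ln T$ in Theorem 4.2 can be removed while keeping the regret.
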